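\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\dist}{\mathrm{dist}}
\begin{document}

\title{A Five-Segment Threshold for\\ Network-Constrained Sensor Deployment}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the maximization of the multi-center function when $m$ sensors are constrained to a planar network of non-crossing segments, distances are Euclidean, and the network is collapsed to at most $n$ weighted barycenters. The gradient algorithm of Greco, Gaeta and Piccoli seeks critical points of this function. We determine up to how many segments an efficient method can reach a global optimum instead.

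With at most four segments, and for every non-increasing performance function, the best deployment on a given finite set of positions can be found with polynomially many operations. With five segments, and for every performance function of the form $f(0)-cx^{z}+O(x^{z+1})$ near the origin, with $c>0$ and $z$ a positive integer, coming within $1/n$ of the optimum is NP-hard, and W[1]-hard in $m$. A running time $F(m)n^{o(\sqrt m)}$ would give a running time $F'(k)N^{o(k)}$ for finding a $k$-clique among $N$ vertices. The hard network is one road with four side roads, whose angles and scale depend on the instance.
\end{abstract}

\section{Introduction}

Picture a valley crossed by a few straight roads, along which several hundred noise sensors are to be installed. A sensor can stand only on a road. Sound, however, travels across the fields, so a sensor on one road may be the best listener for part of another. The whole map is described by a handful of numbers. Does this make the best placement easy to find?

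\subsection{Local Methods and Coverage Control}

Coverage control rates a deployment by a multi-center function and improves it by gradient steps computed on Voronoi cells \cite{CMKB,CMB}. Greco, Gaeta and Piccoli \cite{GGP} adapted this approach to networks of segments. They replace the network by finitely many barycenters, optimize first in the plane, project onto the network, and then run a constrained ascent. Their convergence theorems concern critical points. The first step is meant to lessen the effect of local optima, and a global technique is named as a goal for later work.

\subsection{Global Methods and Locational Optimization}

Exact polynomial algorithms are known in essentially one-dimensional situations. Examples are the $p$-median problem on a tree with the path metric \cite{Tamir}, and several median and means problems with all facilities on one line \cite{WZ,GZ}.

In the plane the $p$-median and $p$-means problems are NP-hard \cite{MS,MNV}, although they have approximation schemes \cite{CFS}. With finitely many candidate positions they can be solved in time $n^{O(\sqrt m)}$ \cite{CMRR}, by the Voronoi separators of \cite{MP}. The matching planar lower bound of \cite{CMRR} is for a variant with penalties. For means with unrestricted centers, W[1]-hardness from dimension three on is proved in \cite{BFX}. These reductions do not confine the instance to a bounded number of segments, so they leave open whether a small network helps.

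\subsection{Networks with Few Segments and Paper Contributions}

We answer this question for the constrained problem of \cite{GGP}, with the number of sensors part of the input.

With at most four segments, the best deployment on any finite set of positions can be computed with polynomially many operations, whatever the non-increasing performance function (Theorem~\ref{th:four}). The reason is geometric: the graph of Voronoi cells that follow one another along the network has bounded treewidth.

With five segments this graph can contain a large grid minor, wound as a spiral. We use this to prove NP-hardness and W[1]-hardness, at accuracy $1/n$, for every performance function that is not flat at the origin (Theorem~\ref{th:five}). This class includes the median and means objectives, Gaussians, and the function used in the simulations of \cite{GGP}. The exponent $\sqrt m$ in our lower bound is the one achieved by \cite{CMRR} on arbitrary planar median and means instances. As in \cite{BFX}, we state that bound as an implication for the clique problem, without assuming the Exponential Time Hypothesis.

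We borrow the lexicographic allocation rule from \cite{GGP}, the treewidth bound for planar graphs of small radius from \cite{RS}, and the grid tiling encoding of cliques from \cite{Marx,Book}. Encoding a choice by the way two centers split a set of points also appears in \cite{BFX}.

Section~\ref{sec:prelim} formulates the problem. Sections~\ref{sec:four} and~\ref{sec:five} treat four and five segments. Section~\ref{sec:case} applies the results to the sensors of \cite{GGP}, and Section~\ref{sec:concl} lists what remains open. A perturbation estimate is proved in the appendix.

\section{Preliminaries and Problem Formulation}\label{sec:prelim}

We use the model of \cite{GGP}.

\begin{definition}
A network $\cN\subset\mathbb R^2$ is a finite union of segments whose relative interiors are pairwise disjoint. Their endpoints are its vertices. For $r>0$, divide each segment of length $\ell$ into $\lceil \ell/r\rceil$ equal parts. The midpoints of the parts, called barycenters, form the $r$-collapsed network.
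\end{definition}

One segment may end in the interior of another. Fix a non-increasing performance function $f:[0,\infty)\to\mathbb R$. Given weights $\phi_b\ge0$ on the barycenters, the multi-center function of a deployment $\cP\in\cN^m$ is
\[
\cH(\cP)=\sum_b \phi_b\,f\big(\dist(b,\cP)\big),
\]
where $\dist$ is the Euclidean distance to the nearest sensor.

\begin{definition}\label{def:problem}
An instance of size $n$ consists of a network in $[-n,n]^2$, a collapse with at most $n$ barycenters, weights of sum $1$, and an integer $m\le n$. The data are rationals with $O(\log n)$ bits. The deployment problem asks for $\cP\in\cN^m$ with $\cH(\cP)\ge\sup\cH-1/n$.
\end{definition}

\begin{definition}
The function $f$ is non-flat if $f(x)=f(0)-cx^z+O(x^{z+1})$ as $x\to0$, for some $c>0$ and some integer $z\ge1$.
\end{definition}

The cell $V_p$ of a sensor $p$ is the set of points of the plane whose nearest sensor is $p$, with ties given to the sensor of lowest index. The cells are convex and partition the plane.

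\section{Deployment over Four Segments}\label{sec:four}

Our algorithm is a dynamic program, and the work lies in showing that it needs few states. Let $\cN$ have four segments, adding distant ones if it has fewer. Let $Q\subset\cN$ be finite and let $\cP\subseteq Q$ be a set of sensors.

Shorten each segment slightly at both ends. This gives four disjoint closed segments that still contain all barycenters and all points of $Q$ other than vertices. In this section ``segment'' refers to these, and ``bounded'' means bounded by an absolute constant.

\begin{definition}
A piece of a sensor $p$ is a nonempty intersection of $V_p$ with a segment. The adjacency graph joins two sensors if they have consecutive pieces on some segment. A landmark is an endpoint of a segment, or a point where a segment meets the line of a non-parallel segment. The landmarks cut the segments into open stretches.
\end{definition}

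There are at most $20$ landmarks and $16$ stretches.

\subsection{Chains of Pieces}

Suppose that $V_p$ contains no landmark. Each piece of $p$ is then the whole intersection of $V_p$ with a line, so the pieces are disjoint chords of a convex set. There are two possibilities. Either they form a \emph{chain}, that is, they can be ordered so that the line of each has the earlier ones strictly on one side and the later ones strictly on the other. Or there are three of them none of which separates the other two.

Call $p$ \emph{regular} if it lies on a segment, $V_p$ contains no landmark, and its pieces form a chain. The number of irregular sensors is bounded. Indeed, at most $8$ sensors lie off the segments and at most $20$ cells contain a landmark. In the remaining case, the cell contains a tripod that meets three of the segments only at its three ends. Three such tripods for the same three segments would give a plane drawing of $K_{3,3}$.

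For each regular sensor, join a point of its first piece to a point of its last piece by a straight line. This line meets the pieces in order, and they cut it into \emph{rungs}. Rungs of different sensors are disjoint, and a rung meets the segments only at its ends. If a rung joins stretches $\sigma$ and $\sigma'$, each of them lies strictly on one side of the line of the other. Hence all $\sigma$--$\sigma'$ rungs leave $\sigma$ on the same side, and they occur in the same order along $\sigma$ and along $\sigma'$.

\begin{definition}
The set $\Sigma_0$ consists of
\begin{description}
\item[i)] the irregular sensors;
\item[ii)] for each landmark, the nearest sensor located on its segment on either side of it;
\item[iii)] for each pair of stretches, the sensors of the first and last rung joining them.
\end{description}
The set $\Sigma_{t+1}$ contains $\Sigma_t$. For each piece of a sensor of $\Sigma_t$, and each pair $\sigma,\sigma'$ with $\sigma$ on the segment of that piece, it also contains the sensors of the nearest $\sigma$--$\sigma'$ rungs on either side of the piece. Items that do not exist are omitted.

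Two pieces on a segment are $t$-close if neither of them, nor any piece between them, belongs to a sensor of $\Sigma_t$.
\end{definition}

The set $\Sigma_2$ has bounded size. Being $t$-close is transitive, and $(t+1)$-close pieces are $t$-close. Pieces that are $0$-close lie on the same stretch.

\begin{lemma}\label{lem:parallel}
Let $p$ and $q$ have $(t+1)$-close pieces on $\sigma$, and rungs leaving $\sigma$ on the same side. Then these rungs end on the same stretch, in $t$-close pieces.
\end{lemma}

\begin{proof}
Suppose that they end on different stretches $\sigma'$ and $\sigma''$. The sensors of the first and last $\sigma$--$\sigma'$ rungs belong to $\Sigma_0$, so these two rungs enclose the rungs of both $p$ and $q$. The same holds for $\sigma''$. Up to exchanging names, there are thus four rungs, in order along $\sigma$, leading to $\sigma',\sigma'',\sigma',\sigma''$. The first and third bound a quadrilateral together with $\sigma$ and $\sigma'$. The second ends inside it and the fourth outside. This is impossible, because $\sigma''$ is connected and avoids its boundary.

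So both rungs end on one stretch $\sigma'$. Suppose that a piece of a sensor of $\Sigma_t$ lies between their ends. The nearest $\sigma$--$\sigma'$ rung on the side of $p$ then belongs to a sensor of $\Sigma_{t+1}$. It is the rung of $p$ or lies between the rungs of $p$ and $q$. This contradicts closeness on $\sigma$.
\end{proof}

\subsection{Walks across the Segments}

An \emph{oriented stretch} $(\sigma,\nu)$ is a stretch with a unit normal $\nu$. A set is \emph{ahead} of it if it lies strictly on the side of its line to which $\nu$ points, and \emph{behind} it if it lies strictly on the other side.

\begin{definition}
We write $(\sigma,\nu)\Rightarrow(\sigma',\nu')$ if $\sigma'$ is ahead of $(\sigma,\nu)$, $\sigma$ is behind $(\sigma',\nu')$, $\nu\cdot\nu'>0$, and some vector from a point of $\sigma$ to a point of $\sigma'$ is a positive multiple of $\nu$ or of $\nu'$.
\end{definition}

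The next lemma is where the number four matters.

\begin{lemma}\label{lem:acute}
A sequence of oriented stretches linked by $\Rightarrow$ has at most $16$ terms.
\end{lemma}

\begin{proof}
Sort the four lines by direction. The four angles between cyclically consecutive directions are nonnegative and have sum $\pi$. There are two ways to split them into two consecutive pairs, and in each way one pair has sum at most $\pi/2$. This yields three consecutive angles $a,b,c$ with $a+b\le\pi/2$ and $b+c\le\pi/2$. We can therefore number the segments and choose unit normals $\mu_1,\dots,\mu_4$ with
\begin{equation}\label{eq:mu}
\mu_i\cdot\mu_j\ge0\quad\text{unless }\{i,j\}=\{1,4\}.
\end{equation}
An oriented stretch of segment $i$ has normal $\pm\mu_i$, which defines its sign.

By (\ref{eq:mu}), the sign can change only in a step between segments $1$ and $4$. A change from $+$ to $-$ requires each of these segments to have a point on the positive side of the line of the other. A change from $-$ to $+$ requires the same for the negative sides. If both changes occurred, the two segments would cross. Hence the sign changes at most once.

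Consider a run of constant sign, say $+$. Each step is made along some $\mu_i$, and $\mu_i\cdot\mu_2\ge0$. The stretch that follows a stretch of segment $2$ lies strictly on the positive side of its line. By induction so do all later ones, since a stretch with one point strictly on that side lies there entirely. So segment $2$ occurs at most once in the run, and likewise segment $3$.

Three consecutive terms cannot lie on segments $1,4,1$ or $4,1,4$, since the middle stretch would be both ahead of and behind the same oriented line. The run therefore has at most $2+3\cdot2=8$ terms.
\end{proof}

\begin{definition}
A walk of length $R$ consists of oriented stretches $(\sigma_l,\nu_l)$, $1\le l\le R+1$, and sensors $p_1,\dots,p_R\notin\Sigma_2$ such that
\begin{description}
\item[i)] $p_l$ has a rung from $\sigma_l$ to $\sigma_{l+1}$ whose direction has positive scalar product with $\nu_l$ and $\nu_{l+1}$;
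\item[ii)] the pieces of $p_{l-1}$ and $p_l$ on $\sigma_l$ are $2$-close, for $2\le l\le R$.
\end{description}
\end{definition}

\begin{lemma}\label{lem:walk}
The length of a walk is bounded.
\end{lemma}

\begin{proof}
Let $3\le l\le R-2$. The chain of $p_l$ has at most two rungs besides the one in i). Apply Lemma~\ref{lem:parallel} at most twice in each direction. It shows that the whole chain of $p_l$ lies on consecutive stretches of the walk, with the same orientations. It also shows that any two of these chains which reach the same index have $0$-close pieces there.

Let $h(l)\in[l-2,l+3]$ be the index of the piece that contains $p_l$ itself. Call an index \emph{occupied} if it equals some $h(l)$. We abbreviate $(\sigma_i,\nu_i)\Rightarrow(\sigma_j,\nu_j)$ to $i\Rightarrow j$.

\emph{Claim.} Let $i$ be occupied, and let the chain of $p=p_l$ reach the index $j$. If $h(l)\le i<j$, then $i\Rightarrow j$. If $j<i\le h(l)$, then $j\Rightarrow i$.

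By symmetry we prove the first statement. The chain order shows that $\sigma_j$ is ahead of $(\sigma_i,\nu_i)$ and that $\sigma_i$ is behind $(\sigma_j,\nu_j)$. Take a point $Z$ in the piece of $p$ on $\sigma_j$. Then $[p,Z]$ meets the piece of $p$ on $\sigma_i$ in a point $Y$. Let $Y'$ be the orthogonal projection of $Z$ on the line of $\sigma_i$. Every point of $(Y,Y']$ is strictly closer to $Z$ than $p$ is, so $(Y,Y']$ contains no sensor.

Suppose that $Y'\notin\sigma_i$. Then $(Y,Y']$ contains a landmark $X$ that is an end of $\sigma_i$. Since $i$ is occupied, some sensor $q$ located on $\sigma_i$ has a piece there that is $0$-close to the piece of $p$. As $q\notin(Y,X]$, we have $Y\in[q,X)$. The last sensor before $X$ therefore lies in $[q,Y]$. It belongs to $\Sigma_0$, which contradicts closeness.

Hence $Y'\in\sigma_i$. The vector $Z-Y'$ is a positive multiple of $\nu_i$. Since $Y'$ is behind $(\sigma_j,\nu_j)$, we also get $\nu_i\cdot\nu_j>0$. This proves the claim.

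Now let $i<j$ be consecutive occupied indices in $[3,R-2]$. For each $l\in[i,j-1]$ there are two cases. If $h(l)\le i$, the claim gives $i\Rightarrow l+1$. If $h(l)\ge j$, it gives $l\Rightarrow j$. If the second case holds for $l=i$, or the first for $l=j-1$, then $i\Rightarrow j$. Otherwise the first case holds for some $l-1$ and the second for $l$, so $i\Rightarrow l\Rightarrow j$.

By Lemma~\ref{lem:acute}, the range $[3,R-2]$ thus has at most $16$ occupied indices. Any six consecutive indices of this range contain an occupied one, so $R$ is bounded.
\end{proof}

\subsection{The Algorithm}

\begin{theorem}\label{th:width}
For any finite set of sensors on a network with at most four segments, the adjacency graph has bounded treewidth.
\end{theorem}

\begin{proof}
Choose a point in each piece, using the ends of the rungs where there are rungs. Let $\Gamma$ be the plane graph on these points whose edges are the rungs and the parts of segments between consecutive points. Mark the points of the sensors of $\Sigma_2$. Their number is bounded, and they include the first and last point on each segment.

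Start at any point of $\Gamma$ and choose a side of its segment. Move along the segment to the first point, possibly the starting one, that is marked or has a rung on the chosen side. The two points lie on a common face. If the point reached is marked, stop. Otherwise cross the rung, choose the far side of the segment where it ends, and repeat. The rungs crossed form a walk, so by Lemma~\ref{lem:walk} the process stops after a bounded number of moves.

Add a vertex in each face of $\Gamma$ and join it to all vertices on that face. The resulting planar graph is connected, and it is covered by boundedly many balls of bounded radius. So its radius is bounded. A planar graph of radius $\rho$ has treewidth at most $3\rho+1$ \cite{RS}. Thus $\Gamma$ has bounded treewidth.

Apart from isolated vertices, the adjacency graph arises from $\Gamma$ by contracting the rungs and identifying the points of each irregular sensor. Contractions do not increase treewidth, and the identifications involve boundedly many vertices.
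\end{proof}

\begin{theorem}\label{th:four}
Let $\cN$ have at most four segments and $n$ barycenters, let $f$ be non-increasing, and let $Q\subset\cN$ be finite. A maximizer of $\cH$ over $Q^m$ can be computed with $(n+m+|Q|)^{O(1)}$ arithmetic operations, comparisons and evaluations of $f(\|b-p\|)$.
\end{theorem}

\begin{proof}
Consider an optimal set of sensors. Take a rooted binary tree decomposition of its adjacency graph with bounded width, and assign each sensor to its own leaf, whose bag contains it. For a node, let $X$ be the set of sensors assigned below it. Every edge leaving $X$ has an end in the bag of the node, and degrees are at most $8$. So boundedly many edges leave $X$. Therefore the barycenters allocated to $X$ form at most $w$ runs of consecutive barycenters, for an absolute constant $w$.

Let $\mathcal B$ be the family of all unions of at most $w$ runs. It has $n^{O(1)}$ members. For $B\in\mathcal B$ and $2\le j\le m$ compute
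\begin{align*}
W(B,1)&=\max_{p\in Q}\sum_{b\in B}\phi_bf(\|b-p\|),\\
W(B,j)&=\max\big\{W(B',j')+W(B\setminus B',j-j')\big\},
\end{align*}
where $1\le j'<j$, $B'\subseteq B$, and both $B'$ and $B\setminus B'$ are in $\mathcal B$. Empty sets are allowed.

Each entry is the value of an allocation of $B$ to at most $j$ sensors. Since $f$ is non-increasing, the entry for all barycenters and $j=m$ is at most the value of $\cH$ at the sensors it uses. By induction along the tree, that entry is at least the optimum.
\end{proof}

\begin{remark}\label{rem:lip}
Suppose that $f$ has Lipschitz constant $n^{O(1)}$ on $[0,3n]$ and can be evaluated in polynomial time to any inverse polynomial accuracy. Take for $Q$ the barycenters of a finer collapse. Theorem~\ref{th:four} then solves the problem of Definition~\ref{def:problem} in polynomial time on four segments. The exponent given by our proof is large.
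\end{remark}

\section{Deployment over Five Segments}\label{sec:five}

We are given a graph on $\{1,\dots,N\}$ with at least one edge, and an integer $2\le k\le N$. We may assume that $N$ is large, and asymptotic notation refers to $N\to\infty$. The symbol $\poly$ stands for a bound $N^{O(1)}$ whose exponent may depend on $z$.

\subsection{The Network}

Put $L=N^3$, $\theta=N^{-6}$ and $\eta=3/(4L)$. The five segments are
\begin{align*}
S_0&:\ y=-\theta x,\quad |x|\le 2L,\\
S_1&:\ y=\theta x,\quad 0\le x\le2L,\\
S_2&:\ y=\theta(x+10k),\quad -2L\le x\le-5k,\\
S_3&:\ x=-\eta,\quad\text{from $S_0$ up to }y=2L/\theta,\\
S_4&:\ x=\eta-5k,\quad\text{from $S_0$ down to }y=-2L/\theta.
\end{align*}
The last four are pairwise disjoint and end on $S_0$.

For $1\le i,j\le k$ let $R_{ij}=L+10\big(k\lfloor (i-1)/2\rfloor+j\big)$. The \emph{block} $(i,j)$ consists of three \emph{sites}, with
\[
|x|=R_{ij},\qquad |x|=R_{ij}+1,\qquad |x|=R_{ij}+7,
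\]
where $x<0$ for odd $i$ and $x>0$ for even $i$. The first and third sites lie on $S_0$. The middle site lies on $S_2$ for odd $i$ and on $S_1$ for even $i$. There are $m=3k^2$ sites, all with $|x|=(1+o(1))L$ and $|y|=o(1)$.

For a site $a$, let $u_a$ be the direction vector of its segment that points away from the origin and has horizontal component $\pm1$. Good deployments will have one sensor at $a+\varepsilon d_au_a$ for each site $a$, with $\varepsilon$ very small. The vector $d=(d_a)\in\mathbb R^m$ will carry the information.

Blocks of the same row are neighbors along $S_0$. Each vertical segment acts as a mirror, making blocks on the left neighbors of blocks on the right. Because the mirrors are offset, $S_3$ pairs rows $1,2$, rows $3,4$, and so on, while $S_4$ pairs rows $2,3$, rows $4,5$, and so on.

\begin{definition}
A port of two sites $a,a'$ is an interior point $Z$ of a segment, with unit direction $v$, such that $\|Z-a\|=\|Z-a'\|$, every other site has squared distance from $Z$ larger by at least $1$, and $|(a'-a)\cdot v|\ge\theta$. Its form is
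\[
\ell(d)=\big((Z-a)\cdot u_a\big)d_a-\big((Z-a')\cdot u_{a'}\big)d_{a'}.
\]
\end{definition}

\begin{lemma}\label{lem:ports}
The following ports exist, with the stated coefficients up to $o(1)$.
\begin{description}
\item[i)] Two consecutive sites $a,a'$ of a row, with $a$ nearer the origin and horizontal gap $\delta\in\{1,6,3\}$, have a port with form $\frac\delta2d_a+\frac\delta2d_{a'}$.
\item[ii)] The middle site $a'$ of block $(i+1,j)$ has a port with the first site $a$ of block $(i,j)$, with form $2d_a-d_{a'}$. It also has a port with the third site $a$ of that block, with form $-\frac{13}4d_a-\frac{11}4d_{a'}$.
\end{description}
\end{lemma}

\begin{proof}
For i), take the point where the bisector of $a$ and $a'$ meets $S_0$. It is within $o(1)$ of their midpoint.

For ii), first let $i$ be odd, so that $R_{ij}=R_{i+1,j}=R$. The sites with $y>0$ have the form $a=(\pm\xi,\theta\xi)$. Modulo $10$, we have $\xi-R\in\{0,7\}$ on the left and $\xi-R=1$ on the right. Let $Z=(-\eta,D)\in S_3$ with $D=(1+\theta^2)s/\theta$. Then
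\[
\|Z-a\|^2=\big[D^2+\eta^2-(1+\theta^2)s^2\big]+(1+\theta^2)(\xi-s)^2\pm2\eta\xi,
\]
and $2\eta\xi=\frac32+o(1)$. For $s=R+O(1)$, up to a common term and $o(1)$, this equals $(\xi-s)^2$ on the left and $(\xi-s)^2+3$ on the right.

At $s=R+2$ the sites $\xi=R$ and $\xi=R+1$ both give $4$, and the others give at least $25$. At $s=R+\frac{15}4$ the sites $\xi=R+7$ and $\xi=R+1$ both give $\frac{169}{16}$, and the others give at least $\frac{225}{16}$. The difference of the two squared distances is affine in $s$, with slope at least $2$ in absolute value. So exact ties occur within $o(1)$ of these values. Sites with $y<0$ have squared distance above $D^2$ and are much farther. The two sites differ in height by at least $\theta$. Finally,
\[
(Z-a)\cdot u_a=(1+\theta^2)(s-\xi)\mp\eta=s-\xi+o(1),
\]
which gives the two forms.

For even $i$, apply the half-turn $(x,y)\mapsto(-5k-x,\,5k\theta-y)$. It preserves the line of $S_0$, and maps the lines of $S_2$ and $S_4$ to those of $S_1$ and $S_3$. Since $R_{i+1,j}=R_{ij}+10k$, it produces the previous situation with $R=R_{ij}+5k$.
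\end{proof}

The coefficients have opposite signs in the first form of ii) and equal signs in the second. This is the purpose of the offset $\eta$.

Call a function \emph{admissible} if it can be written as
\[
\psi(y)=c_0+c_1y-\sum_s w_s|y-\tau_s|,\qquad w_s\ge0,
\]
with $\poly$ terms and with rational coefficients bounded by $\poly$. Such functions are concave and piecewise linear. Give each port $e$ of Lemma~\ref{lem:ports} an admissible function $\psi_e$, and put
\begin{equation}\label{eq:E}
E(d)=\|d\|^2+\sum_e\psi_e\big(\ell_e(d)\big).
\end{equation}
Theorem~\ref{th:real} in the appendix shows that weighted points on the network can reproduce the minimization of $E$. It remains to encode cliques in $E$.

\subsection{The Lower Bound}

\begin{lemma}\label{lem:encode}
In polynomial time one can compute admissible functions $\psi_e$ and a number $\gamma\ge1/\poly$ such that $\min E\le0$ if the graph has a $k$-clique, and $\min E\ge\gamma/2$ otherwise.
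\end{lemma}

\begin{proof}
Allow in block $(i,j)$ the pairs of vertices $(v,w)$ with $v=w$ if $i=j$, and with $v$ adjacent to $w$ if $i\ne j$. There is a $k$-clique exactly when one can choose an allowed pair in each block so that $v$ is constant along rows and $w$ is constant along columns.

Encode $(v,w)$ by the \emph{state} $t=\kappa_i(N(v-1)+w)$, where $\kappa_i=1$ for odd $i$ and $\kappa_i=N^3$ for even $i$. Let $T_{ij}$ be the set of allowed states.

The forms of the two ports inside a block have coefficient vectors $g=(\frac12,\frac12,0)+o(1)$ and $g'=(0,3,3)+o(1)$. We represent the state $t$ by the displacement $t(g+g')$ of the block. At such displacements, the form of a port between two blocks equals $\alpha t+\beta t'$, where $t,t'$ are their states. Both $|\alpha|$ and $|\beta|$ lie between positive absolute constants.

\emph{Rows.} For neighboring blocks in row $i$ we have $\alpha,\beta>0$. Let $\zeta_s=\kappa_i(Ns+\frac12)$ and consider
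\[
\frac1{\min(\alpha,\beta)}\sum_{s=1}^{N-1}\Big(\alpha|t-\zeta_s|+\beta|t'-\zeta_s|-\big|\alpha t+\beta t'-(\alpha+\beta)\zeta_s\big|\Big).
\]
A summand vanishes unless $\zeta_s$ separates $t$ from $t'$, in which case it is at least $\min(\alpha,\beta)$. So the expression is $0$ if $v=v'$, and at least $1$ otherwise. It is an admissible function of $\alpha t+\beta t'$, which we give to the port, plus a function of $t$ and a function of $t'$.

\emph{Columns.} Neighboring blocks in a column have two ports, with forms $\alpha_1t+\beta_1t'$ and $\alpha_2t+\beta_2t'$, where $\alpha_1\beta_1<0<\alpha_2\beta_2$. One state lies in $[1,N^2]$ and the other is a multiple of $N^3$. Hence, for each form, different pairs $(t,t')$ give values at least $\Delta$ apart, for an absolute constant $\Delta>0$.

On the values $y$ of the first form, put $J(y)=0$ if $w=w'$ and $J(y)=1$ otherwise. The second divided differences of $J$ are at most $\Delta^{-2}$. So the piecewise linear interpolant of $J(y)-y^2/\Delta^2$ is concave, and we give it to the first port. To the second port we give the interpolant of $-\lambda y^2$, where
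\[
\lambda=-\frac{\alpha_1\beta_1}{\Delta^2\alpha_2\beta_2}>0.
\]
Both interpolants are extended linearly, and both are admissible. The terms in $tt'$ cancel in their sum. That sum is therefore $J$ plus a function of $t$ and a function of $t'$.

Let $\Phi(d)$ be the sum of the functions chosen so far, evaluated at their forms. It has a Lipschitz constant $\Lambda$ with $1\le\Lambda\le\poly$. Let $d(\mathbf t)$ represent the states $\mathbf t=(t_{ij})$. By collecting the one-variable terms we obtain functions $\Theta_{ij}$ on $T_{ij}$, bounded by $\poly$, for which
\[
U(\mathbf t)=\Phi(d(\mathbf t))+\sum_{i,j}\Theta_{ij}(t_{ij})
\]
is $0$ if all row and column conditions hold, and at least $1$ otherwise. Set $\gamma=1/(14\Lambda^2)$ and multiply the port functions chosen so far by $\gamma$.

\emph{Blocks.} Let $\chi=g\cdot g'\ge1$. Give the two inner ports of block $(i,j)$ the functions
\begin{align*}
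\psi(y)&=\min_{t\in T_{ij}}\big[-2ty+(\|g\|^2+\chi)t^2+\gamma\Theta_{ij}(t)\big],\\
\psi'(y)&=\min_{t\in T_{ij}}\big[-2ty+(\|g'\|^2+\chi)t^2\big].
\end{align*}
They are admissible, since their slopes are distinct integers and all coefficients are bounded by $\poly$. For $x\in\mathbb R^3$, expanding the squares shows that $\|x\|^2+\psi(g\cdot x)+\psi'(g'\cdot x)$ equals
\begin{equation}\label{eq:block}
\min_{t,\tilde t\in T_{ij}}\Big[\|x-tg-\tilde tg'\|^2+\chi(t-\tilde t)^2+\gamma\Theta_{ij}(t)\Big].
\end{equation}
Thus $E(d(\mathbf t))\le\gamma U(\mathbf t)$, and a clique gives $\min E\le0$.

Conversely, given $d$, let $\mathbf t,\tilde{\mathbf t}$ attain the minima (\ref{eq:block}). Let $A^2$ be the sum over all blocks of the first terms in (\ref{eq:block}), and let $B=\|\mathbf t-\tilde{\mathbf t}\|$. Since $\|g'\|\le5$, we have $\|d-d(\mathbf t)\|\le A+5B$. Therefore
\[
E(d)\ge\gamma U(\mathbf t)+A^2+B^2-\gamma\Lambda(A+5B)\ge\gamma U(\mathbf t)-7\gamma^2\Lambda^2.
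\]
Without a clique, this is at least $\gamma/2$.
\end{proof}

\begin{theorem}\label{th:five}
Let $f$ be a fixed non-flat performance function. On connected networks with five segments, the deployment problem of Definition~\ref{def:problem} has the following properties.
\begin{description}
\item[i)] It is NP-hard, and W[1]-hard with respect to $m$.
\item[ii)] If it can be solved in time $F(m)n^{o(\sqrt m)}$ with $F$ computable, then a $k$-clique among $N$ vertices can be detected in time $F'(k)N^{o(k)}$ with $F'$ computable.
\end{description}
Both statements remain true if sensors may stand only on barycenters.
\end{theorem}

\begin{proof}
Apply Theorem~\ref{th:real}, with tolerance $\gamma/20$, to the functions of Lemma~\ref{lem:encode}. We obtain a cost $C(\cP)=\sum_q\omega_q\dist(q,\cP)^z$, a number $K$, and a gap $G=\gamma\varepsilon^2\ge1/\poly$. If there is a clique, then $\min C\le K+G/20$. Otherwise $\min C\ge K+9G/20$.

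Move each point $q$ to the nearest barycenter of the $r$-collapsed network. Divide the weights by their sum $\Omega$, and round them to rationals of sum $1$ with total error at most $r$. Then shrink the whole picture by a factor $\varrho$. The original network has diameter $\poly$, so the expansion of $f$ gives, uniformly in $\cP\in\cN^m$,
\[
\frac{\Omega}{c\varrho^z}\big(f(0)-\cH(\varrho\cP)\big)=C(\cP)+O\big((r+\varrho)\,\poly\big).
\]
Choose inverse polynomials $r$ and $\varrho$ that make the error at most $G/100$. Then choose $n=\poly$ large enough to bound the size of the instance and to make $\Omega/(c\varrho^zn)\le G/100$.

A solution of this instance gives a deployment with $C(\cP)\le\min C+3G/100$. Evaluating $C(\cP)-K$ to within $G/100$ decides whether there is a clique. Since $m=3k^2$ and $n=N^{O(1)}$, both i) and ii) follow.

Moving the sensors to barycenters changes $C$ by $O(r\,\poly)$, which proves the last statement.
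\end{proof}

\begin{remark}
Spreading each weight uniformly over its sub-segment moves no mass by more than $r$. So Theorem~\ref{th:five} also holds for the full network of \cite{GGP}, where $\cH$ is an integral, with a piecewise constant density.
\end{remark}

\section{A Case Study}\label{sec:case}

The airport simulation of \cite{GGP} uses
\[
f(x)=\tfrac12\big(1-\tanh(6x/R-3)\big),
\]
with $R=1$ in the second step. This function is Lipschitz and easy to evaluate. Since $f'(0)=-3/(R\cosh^23)<0$, it is non-flat with $z=1$. Both Remark~\ref{rem:lip} and Theorem~\ref{th:five} apply.

For these sensors, on any network with at most four segments, a deployment within $1/n$ of the global optimum can be found in polynomial time. On five segments, unless $\mathrm P=\mathrm{NP}$, no polynomial-time version of the two-step procedure has this guarantee. This is so for every choice of initial positions, radius schedule, clustering, projection and step sizes, even with a central unit that knows the whole environment.

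\section{Conclusions and Future Works}\label{sec:concl}

For non-flat performance functions that satisfy the hypotheses of Remark~\ref{rem:lip}, constrained deployment at accuracy $1/n$ is polynomial with four segments and NP-hard with five.

The lower bound concerns inverse polynomial accuracy, and does not exclude approximation schemes. It uses nearly parallel segments and, for general $f$, a network that is small compared with the length scale of $f$. We do not know whether it persists when angles are bounded below, or for flat functions such as the indicator of a sensing disc. On the algorithmic side, it would be useful to find the true value of the treewidth bound in Theorem~\ref{th:width}.

\appendix
\section{Realization by Weighted Points}

\begin{theorem}\label{th:real}
Fix an integer $z\ge1$. Let $E$ be given by (\ref{eq:E}) with admissible functions, and let $\gamma_0\ge1/\poly$. There are $\poly$ points $q$ on the network of Section~\ref{sec:five}, weights $0\le\omega_q\le\poly$, and numbers $K$ and $\varepsilon\ge1/\poly$, such that $C(\cP)=\sum_q\omega_q\dist(q,\cP)^z$ satisfies
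\[
\Big|\min_{\cP\in\cN^m}C(\cP)-K-\varepsilon^2\min_{d\in\mathbb R^m}E(d)\Big|\le\gamma_0\varepsilon^2.
\]
The total weight is at least $1/\poly$. All these data can be computed in polynomial time to any inverse polynomial accuracy.
\end{theorem}

\begin{proof}
\emph{Points near the sites.} Put $h=\theta L=N^{-3}$. Near a site $a$ the network consists of two nearly horizontal segments, one of which contains $a$. Let $q_a$ be the point where the normal to that segment at $a$ meets the other one, and let $\rho=\|q_a-a\|=(2+o(1))h$. Place weight $\omega/2$ at $q_a$, and weight $\omega$ at each of the two points at distance $\rho$ from $a$ on its own segment. Let $A_a(p)$ be the cost of serving these three points from $p$.

The function $t\mapsto A_a(a+tu_a)$ is even, convex, and smooth for $|t|\le\rho/2$. Its second derivative at $0$ is positive, and for $z=1$ this is due to $q_a$. Choose $\omega=\Theta(h^{2-z})$ so that, on this range,
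\begin{equation}\label{eq:anchor}
A_a(a+tu_a)=A_a(a)+t^2+O(|t|^3/h).
\end{equation}
Then $A_a(a)=\frac52\omega\rho^z=\Theta(h^2)$. Let $C_0$ be the cost of all these points, and put $C^*=\sum_aA_a(a)=O(mh^2)=o(h)$.

Suppose that $C_0(\cP)\le C^*+\delta$ with $\delta\le h^3$. A site with no sensor within distance $\frac14$ would cost at least a constant times $h^{2-z}\ge h$. So each of the $m$ disjoint discs of radius $\frac14$ around the sites contains exactly one sensor $p_a$, and $C_0(\cP)=\sum_aA_a(p_a)$.

If $p_a$ is on the segment of $a$, then $A_a(p_a)\ge A_a(a)$. If it is on the other segment, its distance from the first one is $(1+o(1))\rho$. By convexity and symmetry, the two points of weight $\omega$ then cost at least
\[
2\omega\big((2-o(1))\rho^2\big)^{z/2}\ge2.8\,\omega\rho^z,
\]
which exceeds $A_a(a)+\delta$. Using (\ref{eq:anchor}) and convexity, we conclude that
\begin{equation}\label{eq:local}
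p_a=a+t_au_a,\qquad |t_a|=O(\sqrt\delta),\qquad\text{for every site }a.
\end{equation}

\emph{Points near the ports.} For a port $e$ at $Z$, with sites $a,a'$ and direction $v$, put
\[
X_e(d)=\big((Z-a)\cdot u_a\big)d_a,\qquad Y_e(d)=\big((Z-a')\cdot u_{a'}\big)d_{a'},\qquad\rho_e=\|Z-a\|.
\]
Thus $\ell_e=X_e-Y_e$. Write $\psi_e(y)=c_{e0}+c_{e1}y-\sum_sw_{es}|y-\tau_{es}|$. Define $b\in\mathbb R^m$ by the identity
\[
2\,b\cdot d=\sum_ec_{e1}\ell_e(d)+\sum_{e,s}w_{es}\big(X_e(d)+Y_e(d)\big).
\]
For each pair $e,s$, place weight $2\varepsilon w_{es}/(z\rho_e^{z-2})$ at the point
\[
q=Z+\varepsilon\xi v,\qquad\xi=\frac{\tau_{es}+\ell_e(b)}{(a'-a)\cdot v}.
\]
Both $\|b\|$ and $|\xi|$ are bounded by $\poly$. Here and below, $\poly$ does not depend on $\varepsilon$, which is a sufficiently small inverse polynomial chosen last.

Let the sensors be at $p_a=a+\varepsilon d_au_a$, with $\varepsilon\|d\|\le\sqrt\varepsilon\,\poly$. By the definition of a port, the sensor nearest to $q$ is $p_a$ or $p_{a'}$. Taylor's formula gives
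\[
\|q-p_a\|^z=\rho_e^z+\varepsilon z\rho_e^{z-2}\big(\xi(Z-a)\cdot v-X_e\big)+O\big(\varepsilon^2(1+\|d\|^2)\poly\big),
\]
and similarly for $a'$. Use $2\min(x,y)=x+y-|x-y|$. Up to a constant and an error $O(\varepsilon^3(1+\|d\|^2)\poly)$, the point $q$ contributes
\[
-\varepsilon^2w_{es}\Big(X_e(d)+Y_e(d)+\big|\ell_e(d-b)-\tau_{es}\big|\Big).
\]
Add these terms to (\ref{eq:anchor}). By the choice of $b$ we obtain, with an explicit constant $K$,
\begin{equation}\label{eq:expand}
C(\cP)=K+\varepsilon^2E(d-b)+O\big(\varepsilon^{5/2}(1+\|d\|^2)\poly\big).
\end{equation}

\emph{Comparison of the minima.} Admissible functions grow at most linearly, so $E(d-b)\ge\frac14\|d\|^2-\poly$. Hence $|\min E|\le\poly$, and $E(d-b)$ is minimized at some $d$ with $\|d\|\le\poly$. Inserting this $d$ in (\ref{eq:expand}) gives
\[
\min C\le K+\varepsilon^2\big(\min E+\sqrt\varepsilon\,\poly\big).
\]

Conversely, placing the sensors at the sites costs at most $C^*+\varepsilon\,\poly$. An optimal deployment therefore satisfies (\ref{eq:local}) with $\delta=\varepsilon\,\poly$, and (\ref{eq:expand}) applies to it. Since $1+\|d\|^2\le4E(d-b)+\poly$, there is a number $0<\kappa\le\sqrt\varepsilon\,\poly<1$ with
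\[
\frac{\min C-K}{\varepsilon^2}\ge(1-\kappa)E(d-b)-\sqrt\varepsilon\,\poly\ge\min E-\sqrt\varepsilon\,\poly.
\]
A small enough inverse polynomial $\varepsilon$ gives the stated bound.

All data arise from rationals by arithmetic operations and square roots, with divisors at least $1/\poly$ in absolute value. They can therefore be approximated as claimed.
\end{proof}

\end{document}
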